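\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setenumerate{label=\textup{(\alph*)}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Regularity thresholds for Monte Carlo rates in ensemble-based optimal control of uncertain dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\noindent\textbf{Abstract.}
We determine how much regularity the sample average approximation of control-affine problems needs in order to converge at the Monte Carlo rate. The feasible controls are bounded in $L^1$, the vector fields have $s\geq1$ bounded derivatives in the H\"older sense, uniformly in the random parameter, and strong convexity is not assumed. For $\beta$-H\"older terminal costs, the worst-case mean error of the optimal values is of order $N^{-1/2}$ if and only if $\beta(2s+1)>1$. Below this threshold, its exact order is $N^{-\beta(s+1/2)}$. The same holds for the criticality measure at sample-based critical points if the regularizer is convex, the cost has a $\beta$-H\"older gradient, and $s\geq1+\beta$. For data of class $C^{1,\beta}$, the condition reads $\beta>(\sqrt{17}-3)/4$. For $s\geq 2$ and bounded terminal states with uniformly bounded densities, we also obtain the Monte Carlo rate for certain discontinuous and nonsmooth costs. The main tool is a metric entropy bound for the terminal states.

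\medskip
\noindent\textbf{Key words.} sample average approximation, optimal control, metric entropy, path signatures, Gaussian width, lower bounds

\medskip
\noindent\textbf{AMS subject classifications.} 90C15, 49K45, 41A46, 60L10
}

\section{Introduction}

This manuscript concerns the risk-neutral control problem
\begin{align}
\label{eq:true}
v^*\coloneqq\inf_{u\in L^2(0,1;\R^m)}\ \E[F(x^u(1,\xi),\xi)]+\psi(u),
\end{align}
in which the state $x^u(\cdot,\xi)$ takes values in $\R^n$ and obeys
\begin{align}
\label{eq:ode}
\dot x(t)=f_0(x(t),\xi)+f_1(x(t),\xi)u(t)\quad\text{for a.e. }t\in(0,1),\qquad x(0)=x_0(\xi).
\end{align}
Here $\xi$ is a random element of a complete separable metric space $\Xi$. The mappings $f_0$, $f_1$, $x_0$, and $F$ are Borel measurable, and the regularizer $\psi$ may take the value $+\infty$. Given independent copies $\xi^1,\xi^2,\ldots$ of $\xi$, the sample average approximation (SAA) of \eqref{eq:true} is
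\begin{align}
\label{eq:saa}
\widehat v_N^*\coloneqq\inf_{u\in L^2(0,1;\R^m)}\ \frac1N\sum_{i=1}^NF(x^u(1,\xi^i),\xi^i)+\psi(u).
\end{align}

Melnikov and Milz \cite[Thms.~6.1 and 7.1]{MM} bound the mean error of the SAA optimal values, and a criticality measure at SAA critical points, by a multiple of $(1+\alpha^{-1/2})N^{-1/2}$. They assume that controls and states are uniformly bounded, that $\psi$ is strongly convex with parameter $\alpha>0$, and that $f_0$, $f_1$, and $F$ have Lipschitz continuous derivatives. We show that the rate $N^{-1/2}$ holds without the factor involving $\alpha$ and for much rougher data, and we find the regularity at which such a bound ceases to hold.

\subsection{Contributions}

As in \cite{MM}, we write
\[
T(u,\xi)\coloneqq F(x^u(1,\xi),\xi),\qquad g(u)\coloneqq\E[T(u,\xi)],\qquad \widehat g_N(u)\coloneqq\frac1N\sum_{i=1}^NT(u,\xi^i).
\]
Whenever we discuss critical points, we require that $\psi_\alpha\coloneqq\psi-(\alpha/2)\|\cdot\|_{L^2}^2$ be convex and lower semicontinuous for some $\alpha\geq0$. We then put
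\[
\chi(u)\coloneqq\|u-\mathrm{prox}_{\psi_\alpha}(u-\nabla g(u)-\alpha u)\|_{L^2}.
\]
Replacing $g$ by $\widehat g_N$ defines $\widehat\chi_N$, whose zeros are the SAA critical points.

Suppose that $\dom(\psi)$ is bounded in $L^1$, and that $f_0(\cdot,\xi)$ and $f_1(\cdot,\xi)$ are bounded in the H\"older space $\Lip^s$ uniformly in $\xi$, where $s\geq1$. The value $s=1$ means Lipschitz continuous vector fields, and $s=2$ means Lipschitz continuous derivatives. For $\beta\in(0,1]$, let
\begin{align}
\label{eq:rate}
\theta\coloneqq\beta\Big(s+\frac12\Big),\qquad
\rho_N\coloneqq
\begin{cases}
N^{-1/2}&\text{if }\theta>1/2,\\
N^{-1/2}\ln(2N)&\text{if }\theta=1/2,\\
N^{-\theta}&\text{if }\theta<1/2.
\end{cases}
\end{align}
Our results are the following. The constants are independent of $N$ and $\alpha$.

\begin{enumerate}[wide,label=\textbf{(\alph*)}]
\item If $F(\cdot,\xi)$ is $\beta$-H\"older continuous, and its H\"older constant and $T(u,\xi)$ are square integrable, then
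\[
\E[|\widehat v_N^*-v^*|]\leq\mathrm{Const}\cdot\rho_N.
\]
For the dynamics of \cite{MM}, where $s=2$, every $\beta>1/5$ gives the Monte Carlo rate.

\item If $s\geq1+\beta$ and the $\Lip^\beta$-norm of $\nabla_xF(\cdot,\xi)$ is square integrable, then measurable SAA critical points $u_N^*$ satisfy
\[
\E[\chi(u_N^*)]\leq\mathrm{Const}\cdot\rho_N.
\]
Thus the $C^{1,1}$ data of \cite{MM} can be replaced by $C^{1,\beta}$ data, with no loss in the rate, whenever $\beta>(\sqrt{17}-3)/4\approx0.281$.

\item The condition $\theta>1/2$ cannot be weakened in (a) or (b). For all admissible $s$ and $\beta$ with $\theta<1/2$, we construct box-constrained problems with $\alpha=0$ whose errors are at least $cN^{-\theta}$ for every $N$. For $\theta=1/2$, the errors are at least $cN^{-1/2}(\ln(2N))^{s/(2s+1)}$.

\item The rate $N^{-1/2}$ persists under a H\"older condition in mean square that allows jumps, provided that $2s\beta>1$. Suppose, for example, that the terminal states are bounded and have uniformly bounded densities. If $s>1$, this covers the optimal probability of reaching a convex target. If $s\geq2$, it covers the critical points of $\ell^1$-tracking problems.

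\item Parts (a) and (b) rest on an entropy estimate. For every finitely supported probability measure $Q$ on $\Xi$, the mappings $\xi\mapsto x^u(1,\xi)$, $u\in\dom(\psi)$, have metric entropy at most $\mathrm{Const}\cdot\varepsilon^{-2/(2s+1)}$ in $L^2(Q)$, with a constant independent of $Q$.
\end{enumerate}

\subsection{Related work}

Consistency of \eqref{eq:saa} is studied in \cite{Phelps,Scagliotti}. The rates in \cite{MM} come from a compact set of controls that contains all critical points and has entropy $O(1/(\alpha\varepsilon))$. Javeed and Milz \cite{JM} show that terminal states are Lipschitz continuous functions of the integrated control. This yields a limit theorem at scale $N^{-1/2}$ for optimal values, with Lipschitz costs and no regularization. Hence it is already known that strong convexity is not needed for optimal values with such costs. Aronna, Machado, and Sierra \cite{AMS} obtain rates and limit distributions for Tikhonov-regularized problems with twice differentiable data, and they allow square integrable Lipschitz constants of the cost. Sample size estimates for composite problems with convex regularizers appear in \cite{MW}.

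The analyses in \cite{AMS,JM,MM} all cover a set of functions of time with one derivative, and hence work with entropy of order $1/\varepsilon$. For $\beta$-H\"older data, the resulting entropy integral is finite only if $\beta>1/2$, however smooth the dynamics are. In finite dimensional decision spaces, every H\"older exponent is admissible; see, for example, \cite{Lew}. We know of no earlier result that locates the threshold for \eqref{eq:true}.

Several of our ingredients are known. Comparing the flows of two paths with the same truncated signature is a basic technique of rough path theory \cite[Ch.~10]{FV}. Our Lemma~\ref{lem:step} combines it with stability in the integrated control, as used in \cite{JM}. For neural differential equations, Chen--Fliess series are used in \cite{HR} and covering numbers in \cite{Marion}. Passing Gaussian widths through compositions by comparison inequalities follows \cite{BM,Maurer}. The additional $1/2$ in \eqref{eq:rate} is analogous to the gain in entropy bounds for convex hulls \cite{BP}. Our lower bounds use Weierstrass series and the classical device of disjoint bumps with arbitrary signs \cite{KT}.

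\subsection{Manuscript overview}

Sections~\ref{sec:notation} and \ref{sec:assumptions} fix notation and hypotheses. The entropy estimate is proved in Section~\ref{sec:entropy} and transferred to costs and gradients in Section~\ref{sec:width}. The convergence rates follow in Sections~\ref{sec:values} and \ref{sec:critical}, and the lower bounds in Section~\ref{sec:lower}. The appendices state the published facts on signatures and empirical processes that we use.

\section{Notation}
\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm of vectors, matrices, and tensors. Let $s=k+\gamma$ with an integer $k\geq0$ and $\gamma\in(0,1]$. The $\Lip^s$-norm of a $C^k$ mapping on $\R^n$ is the maximum of the supremum norms of its derivatives of orders $0,\ldots,k$ and the $\gamma$-H\"older constant of its $k$th derivative.

The covering number $\cN(A,d,\varepsilon)$ is the least number of closed $\varepsilon$-balls with centers in $A$ that cover $A$ in the pseudometric $d$. For mappings on $\Xi$, we set $d_\infty(X,X')\coloneqq\sup_{\xi}|X(\xi)-X'(\xi)|$. The Gaussian width of a subset $A$ of a separable Hilbert space is $w(A)\coloneqq\E[\sup_{a\in A}G(a)]$, where $G$ is a separable version of the isonormal Gaussian process. In finite dimensions, $G(a)$ is the inner product of $a$ with a standard Gaussian vector. The empirical measure of $\xi^1,\ldots,\xi^N$ is $P_N$. For a fixed sample, $w_N$ denotes the Gaussian width in $L^2(P_N;\R^\nu)$. Outer expectation is denoted by $\E^*$.

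For $\rho>0$, let $\cZ_\rho$ be the set of $\rho$-Lipschitz paths $z=(z_0,\ldots,z_m)\colon[0,1]\to\R^{m+1}$ with $z(0)=0$. The concatenation $z^1*\cdots*z^K$ is parameterized on $[0,1]$, with equal time for each piece. The reversal of $z$ is $\overleftarrow z(t)\coloneqq z(1-t)-z(1)$.

The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $n$, $m$, and the numbers $r$, $s$, $L$, $\beta$ introduced next.

\section{Assumptions on the control problem}
\label{sec:assumptions}

The first two assumptions are used in all of our upper bounds. Let $V_0\coloneqq f_0$, and let $V_1,\ldots,V_m$ be the columns of $f_1$.

\begin{assumption}
\label{as:psi}
The function $\psi$ is proper and bounded below, and there is $r>0$ with $\|u\|_{L^1}\leq r$ for all $u\in\dom(\psi)$.
\end{assumption}

\begin{assumption}
\label{as:dyn}
There are $s\geq1$ and $L\geq1$ with $\|V_j(\cdot,\xi)\|_{\Lip^s}\leq L$ for all $\xi\in\Xi$ and $j=0,\ldots,m$.
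\end{assumption}

The next assumption is used for optimal values, and the one after it for critical points. In both, $\beta\in(0,1]$, and $\Lambda\colon\Xi\to[0,\infty)$ is measurable with $\bar\Lambda\coloneqq(\E[\Lambda(\xi)^2])^{1/2}<\infty$.

\begin{assumption}
\label{as:value}
The random variable $F(x_0(\xi),\xi)$ is integrable, and $|F(x,\xi)-F(y,\xi)|\leq\Lambda(\xi)|x-y|^\beta$ for all $x,y\in\R^n$ and $\xi\in\Xi$.
\end{assumption}

\begin{assumption}
\label{as:grad}
The random variable $F(x_0(\xi),\xi)$ is integrable, and $s\geq1+\beta$. For all $\xi\in\Xi$, $F(\cdot,\xi)$ is differentiable with $\|\nabla_xF(\cdot,\xi)\|_{\Lip^\beta}\leq\Lambda(\xi)$. For some $\alpha\geq0$, $\psi_\alpha$ is convex and lower semicontinuous.
\end{assumption}

\begin{remark}
\label{rem:local}
If the feasible trajectories stay in a compact set $X_0$, then the bounds are needed only on a fixed neighborhood of $X_0$. Indeed, if $F(\cdot,\xi)-F(x_0(\xi),\xi)$ is bounded there by a multiple of $\Lambda(\xi)$, we may multiply this function and the $V_j$ by a smooth cutoff.

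Assumptions~1--3 of \cite{MM} give uniform $C^{1,1}$ bounds for these mappings on a convex compact set $X_0$ that contains the trajectories. Whitney's linear extension operator \cite[Ch.~VI, Thm.~4]{Stein} extends them to $\R^n$ with uniformly bounded $\Lip^2$-norms. It preserves values and first derivatives on $X_0$, as well as measurability in $\xi$. The setting of \cite{MM} is therefore covered by $s=2$, $\beta=1$, and constant $\Lambda$.
\end{remark}

For costs with jumps or kinks, we use another notion. Let $\Psi$ map $\R^n\times\Xi$ to nonempty subsets of the ball $\{|\cdot|\leq L\}$ in $\R^\nu$; single-valued mappings are included. We call $\Psi$ \emph{$\beta$-H\"older in mean square} if for all $u\in\dom(\psi)$ and $\delta>0$, there is a measurable $\omega_{u,\delta}\colon\Xi\to[0,\infty)$ with
\begin{align}
\label{eq:meanholder}
\mathrm{diam}\bigcup_{|x-x^u(1,\xi)|\leq\delta}\Psi(x,\xi)\leq\omega_{u,\delta}(\xi)\quad\text{for all }\xi\in\Xi,\qquad\E[\omega_{u,\delta}(\xi)^2]\leq L^2\delta^{2\beta}.
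\end{align}

\begin{example}
\label{ex:density}
Suppose that the terminal states $x^u(1,\xi)$, $u\in\dom(\psi)$, lie in a fixed bounded set and have uniformly bounded Lebesgue densities. Since the inverse flows are uniformly Lipschitz continuous, this holds if $x_0(\xi)$ is bounded, has a bounded density, and is independent of the parameters entering $f_0$ and $f_1$.

The characteristic function of a closed convex set is locally constant off the boundary of that set. The subdifferential of $x\mapsto\|x-x_d\|_1$, with $x_d\in\R^n$, is locally constant off $n$ hyperplanes. In both cases, the terminal state lies within distance $\delta$ of the exceptional set with probability $O(\delta)$. After enlarging $L$, both mappings are $(1/2)$-H\"older in mean square.
\end{example}

\section{State complexity via signature rounding}
\label{sec:entropy}

In this section, we bound the covering numbers of the terminal states. For a Lipschitz path $z$, let $\Phi_z(x,\xi)$ be the value at time one of the solution to
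\begin{align}
\label{eq:driven}
\dot y=\sum_{j=0}^mV_j(y,\xi)\dot z_j,\qquad y(0)=x.
\end{align}
We often suppress $\xi$. By uniqueness of solutions, $\Phi_{z*z'}=\Phi_{z'}\circ\Phi_z$ and $\Phi_{\overleftarrow z}=\Phi_z^{-1}$. We put
\[
R\coloneqq1+r,\qquad X_z(\xi)\coloneqq\Phi_z(x_0(\xi),\xi),\qquad\mathcal X\coloneqq\{X_z\colon z\in\cZ_R\}.
\]
For $u\in\dom(\psi)$, the curve $t\mapsto(t,\int_0^tu)$ has length at most $R$. Its constant speed parameterization $z$ belongs to $\cZ_R$, and the corresponding change of time turns \eqref{eq:ode} into \eqref{eq:driven}. Hence $x^u(1,\cdot)=X_z\in\mathcal X$. Since the vector fields are bounded, $\mathcal X$ has $d_\infty$-diameter at most $C$.

\begin{theorem}
\label{thm:entropy}
If Assumption~\ref{as:dyn} holds, then for all $\varepsilon>0$ and all finitely supported probability measures $Q$ on $\Xi$,
\begin{enumerate}[nosep]
\item $\ln\cN(\mathcal X,d_\infty,\varepsilon)\leq C\varepsilon^{-1/s}$, and
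\item $\ln\cN(\mathcal X,L^2(Q),\varepsilon)\leq C\varepsilon^{-2/(2s+1)}$.
\end{enumerate}
\end{theorem}

The proof divides $\cZ_R$ into $\mathrm e^{CK}$ cells, on each of which the states have Gaussian width $O(K^{-s})$, and applies Sudakov's inequality in each cell. It needs two lemmas. Let $S(z)$ be the signature of $z$ truncated at level $\lceil s\rceil$; see Appendix~\ref{app:signature}.

\begin{lemma}
\label{lem:step}
Let Assumption~\ref{as:dyn} hold. For all $h\in(0,1]$, $z,z'\in\cZ_3$, $x\in\R^n$, and $\xi\in\Xi$,
\begin{enumerate}[nosep]
\item the mapping $\Phi_{hz}-\mathrm{id}$ is $Ch$-Lipschitz continuous on $\R^n$, and
\item $|\Phi_{hz}(x)-\Phi_{hz'}(x)|\leq C|S(z)-S(z')|+Ch^{s+1}\|z-z'\|_{L^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Gronwall's inequality. For (b), fix $h$, $x$, and $\xi$, and let $y^z$ solve
\begin{align}
\label{eq:small}
y^z(t)=x+h\sum_j\int_0^tV_j(y^z)\dd z_j.
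\end{align}
For $z,z'\in\cZ_3$, put $\Delta(t)\coloneqq|z(t)-z'(t)|+\|z-z'\|_{L^1}$. Then $\int_0^1\Delta\leq2\Delta(t)$ for all $t$. We say that a family of Lipschitz paths $(a^z)_{z\in\cZ_3}$ has \emph{order} $\lambda$ if, for all $z,z'\in\cZ_3$,
\[
a^z(0)=0,\qquad\|\dot a^z\|_{L^\infty}\leq C\lambda,\qquad|a^z(t)-a^{z'}(t)|\leq C\lambda\Delta(t)\quad\text{for all }t.
\]
We use three observations.

(i) If $a^z$ has order $\lambda$, then so does $\int_0^\cdot a^z\dd z_j$. This follows from
\[
\int_0^ta^z\dd z_j-\int_0^ta^{z'}\dd z_j'=\int_0^t(a^z-a^{z'})\dd z_j+a^{z'}(t)(z_j-z_j')(t)-\int_0^t(z_j-z_j')\dd a^{z'}.
\]

(ii) If $a^z$ has order $\lambda$, $\phi(0)=0$, and $\phi$ is $C\mu$-Lipschitz continuous on a ball containing all values of the family, then $\phi(a^z)$ has order $\mu\lambda$.

(iii) The family $y^z-x$ has order $h$. Indeed, $|\dot y^z|\leq Ch$. Applying the identity in (i) to $V_j(y^z)$ gives $|y^z(t)-y^{z'}(t)|\leq Ch\Delta(t)+Ch\int_0^t|y^z-y^{z'}|$, and Gronwall's inequality applies.

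By (i)--(iii), $V_j(y^z)-V_j(x)$ has order $h$, and
\begin{align}
\label{eq:first}
y^z-x-h\sum_jV_j(x)z_j\quad\text{has order }h^2.
\end{align}
For $s=1$, evaluating \eqref{eq:first} at $t=1$ proves (b), because
\begin{align}
\label{eq:delta}
\Delta(1)\leq|S(z)-S(z')|+\|z-z'\|_{L^2}.
\end{align}

Now let $s=k+\gamma$ with $k\geq1$ and $\gamma\in(0,1]$. We claim that for $1\leq i\leq k$ and $\|\phi\|_{\Lip^{i+\gamma}}\leq C$, the path $\phi(y^z(t))$ is a sum of two terms. The first is an affine function of the iterated integrals of $z$ over $[0,t]$ up to level $i$, with coefficients that are bounded by $C$ and independent of $z$ and $t$. The second has order $h^{i+\gamma}$.

For $i=1$, the function $\eta\mapsto\phi(x+\eta)-\phi(x)-D\phi(x)\eta$ is $Ch^\gamma$-Lipschitz continuous on $\{|\eta|\leq Ch\}$. By (ii) and (iii), its composition with $y^z-x$ has order $h^{1+\gamma}$. Together with \eqref{eq:first}, this gives the claim. For $i\geq2$, we write
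\[
\phi(y^z(t))=\phi(x)+h\sum_j\int_0^t(D\phi\,V_j)(y^z)\dd z_j.
\]
Since $\|D\phi\,V_j\|_{\Lip^{i-1+\gamma}}\leq C$, the claim for $i-1$ and (i) give the claim for $i$.

Finally, we insert the claim for $\phi=V_j$ and $i=k$ into \eqref{eq:small}. It follows that $y^z(1)-x$ is an affine function of $S(z)$ with bounded coefficients, plus the value at $t=1$ of a family of order $h^{s+1}$. Now \eqref{eq:delta} yields (b).
\end{proof}

The second lemma inserts detours into a path. Each detour is retraced at once, so the flow is unchanged. The detours are chosen so that the signatures of the pieces lie in a fixed finite set.

\begin{lemma}
\label{lem:round}
Let Assumption~\ref{as:dyn} hold. There is a finite set $\Gamma$, depending only on $m$ and $\lceil s\rceil$, with the following property. If $K\in\mathbb N$, $h=R/K$, and $z\in\cZ_R$, then there are $c_1,\ldots,c_K\in\cZ_3$ and $b\in\cZ_1$ such that $S(c_k)\in\Gamma$ for all $k$ and, for all $\xi\in\Xi$,
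\[
\Phi_z=\Phi_{hb}\circ\Phi_{hc_K}\circ\cdots\circ\Phi_{hc_1}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:signature}, $S(\cZ_2)$ is compact and $S(\cZ_1)$ is a neighborhood of the identity in the group $\mathbb G$ of signatures. Hence $S(\cZ_2)\subset\Gamma\cdot S(\cZ_1)$ for a finite set $\Gamma\subset\mathbb G$.

Write $z=(ha_1)*\cdots*(ha_K)$ with $a_k\in\cZ_1$, and let $b_0$ be the zero path. Given $b_{k-1}\in\cZ_1$, we have $b_{k-1}*a_k\in\cZ_2$. Thus there is $b_k\in\cZ_1$ with $S(b_{k-1}*a_k)\in\Gamma\cdot S(b_k)$. The path $c_k\coloneqq b_{k-1}*a_k*\overleftarrow{b_k}$ belongs to $\cZ_3$ and satisfies
\[
S(c_k)=S(b_{k-1}*a_k)S(b_k)^{-1}\in\Gamma,\qquad\Phi_{hc_k}=\Phi_{hb_k}^{-1}\circ\Phi_{ha_k}\circ\Phi_{hb_{k-1}}.
\]
The composition telescopes, and we take $b\coloneqq b_K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Fix an integer $K\geq R$, and let $h\coloneqq R/K$. For each $z\in\cZ_R$, fix paths $c_k^z$ and $b^z$ as in Lemma~\ref{lem:round}. We partition the bounded set $S(\cZ_1)$ into at most $CK^C$ parts of Euclidean diameter at most $h^{s+1}$. Two paths $z$ and $z'$ belong to the same \emph{cell} if $S(c_k^z)=S(c_k^{z'})$ for all $k$, and $S(b^z)$ and $S(b^{z'})$ lie in the same part. There are at most $\mathrm e^{CK}$ cells.

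We define mappings on $\Xi$ by $Y_0^z\coloneqq x_0$, $Y_k^z\coloneqq\Phi_{hc_k^z}(Y_{k-1}^z)$, and $D_k^z\coloneqq Y_k^z-Y_{k-1}^z$. For $z$ and $z'$ in the same cell, Lemma~\ref{lem:step} gives, pointwise on $\Xi$,
\begin{align}
\label{eq:increment}
|D_k^z-D_k^{z'}|&\leq Ch|Y_{k-1}^z-Y_{k-1}^{z'}|+Ch^{s+1}\|c_k^z-c_k^{z'}\|_{L^2},\\
\label{eq:last}
|X_z-X_{z'}|&\leq C|Y_K^z-Y_K^{z'}|+Ch^{s+1}.
\end{align}

(a) Since $Kh=R$, \eqref{eq:increment} and the discrete Gronwall inequality give $d_\infty(Y_K^z,Y_K^{z'})\leq Ch^s$. By \eqref{eq:last}, one path from each cell provides a net of $\mathcal X$ of radius $CK^{-s}$. If $\varepsilon$ is smaller than the diameter of $\mathcal X$, we choose $K$ of order $\varepsilon^{-1/s}$. Otherwise, the assertion is trivial.

(b) Fix a cell, and let $w_k$ be the Gaussian width in $L^2(Q;\R^n)$ of the set of all $Y_k^z$ with $z$ in this cell. Then $w_0=0$. On $L^2(0,1;\R^{m+1})$, the isonormal process is the Wiener integral with respect to a Brownian motion $B$. Integration by parts gives
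\[
w(\cZ_3)=\E\Big[\sup_{z\in\cZ_3}\int_0^1\dot z(t)^T(B(1)-B(t))\dd t\Big]\leq3\sqrt{m+1}.
\]
We take $L^2(Q)$-norms in \eqref{eq:increment} and apply Lemma~\ref{lem:gauss}~(a). This shows that the set of all $D_k^z$ with $z$ in the cell has width at most $Chw_{k-1}+Ch^{s+1}$. Since $Y_k^z=Y_{k-1}^z+D_k^z$,
\[
w_k\leq(1+Ch)w_{k-1}+Ch^{s+1},\qquad\text{and hence}\qquad w_K\leq Ch^s.
\]
By Lemma~\ref{lem:gauss}~(b), the mappings $Y_K^z$ of the cell have an $h^{s+1/2}$-net in $L^2(Q)$ with at most $\exp(Cw_K^2h^{-2s-1})\leq\mathrm e^{CK}$ elements. Using \eqref{eq:last} and taking the union over the cells, we obtain a net of $\mathcal X$ of radius $CK^{-s-1/2}$ with at most $\mathrm e^{CK}$ elements. We conclude as in (a), now with $K$ of order $\varepsilon^{-2/(2s+1)}$.
\end{proof}

\section{Cost and gradient complexity via state complexity}
\label{sec:width}

We now convert Theorem~\ref{thm:entropy} into bounds on Gaussian widths. Under Assumptions~\ref{as:dyn} and \ref{as:grad}, the usual linearization of \eqref{eq:ode} shows that $T(\cdot,\xi)$ is Gateaux differentiable on $L^2(0,1;\R^m)$ with
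\begin{align}
\label{eq:gradient}
[\nabla_uT(u,\xi)](t)=f_1(x^u(t,\xi),\xi)^Tp(t).
\end{align}
Here $p(1)=\nabla_xF(x^u(1,\xi),\xi)$, and
\begin{align}
\label{eq:adjoint}
\dot p=-\Big(DV_0(x^u)+\sum_{j=1}^mu_jDV_j(x^u)\Big)^Tp.
\end{align}
On $L^1$-bounded sets of controls, \eqref{eq:gradient} is bounded by a multiple of $\Lambda(\xi)$. Dominated convergence gives $\nabla g(u)=\E[\nabla_uT(u,\xi)]$.

For $z\in\cZ_R$, from now on $y^z$ denotes the solution to \eqref{eq:driven} with $y^z(0)=x_0(\xi)$. Stopping $z$ at time $t$ shows that $y^z(t)\in\mathcal X$ as a function of $\xi$. Let $q^z$ solve
\begin{align}
\label{eq:q}
q^z(t)=\nabla_xF(y^z(1))+\sum_{j=0}^m\int_t^1DV_j(y^z)^Tq^z\dd z_j,
\end{align}
and define the following classes of functions on $\Xi$:
\[
\mathcal G_j\coloneqq\{V_j(y^z(t))^Tq^z(t)\colon z\in\cZ_R,\ t\in[0,1]\},\qquad j=1,\ldots,m.
\]
The change of time from Section~\ref{sec:entropy} turns \eqref{eq:adjoint} into \eqref{eq:q}. Hence, for $u\in\dom(\psi)$ and $t\in[0,1]$, the $j$th component of \eqref{eq:gradient} belongs to $\mathcal G_j$.

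\begin{theorem}
\label{thm:width}
Let Assumption~\ref{as:dyn} hold, let $\beta\in(0,1]$, and fix $\xi^1,\ldots,\xi^N\in\Xi$. Put $\Lambda_N\coloneqq\|\Lambda\|_{L^2(P_N)}$ and $\kappa_N\coloneqq\Lambda_N\sqrt N\rho_N$.
\begin{enumerate}[nosep]
\item If $\nu\leq n^2$ and $\Psi\colon\R^n\times\Xi\to\R^\nu$ satisfies $|\Psi(x,\xi)-\Psi(y,\xi)|\leq\Lambda(\xi)|x-y|^\beta$ for all $x$, $y$, and $\xi$, then $w_N(\{\Psi(X(\cdot),\cdot)\colon X\in\mathcal X\})\leq C\kappa_N$.
\item If Assumption~\ref{as:grad} holds, then $w_N(\mathcal G_j)\leq C\kappa_N$ for $j=1,\ldots,m$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Denote the set by $A$. If $\Lambda_N=0$, it is a single point of $L^2(P_N;\R^\nu)$. Otherwise we may rescale and assume that $\Lambda_N=1$, so that $Q\coloneqq\Lambda^2P_N$ is a probability measure. Jensen's inequality gives
\[
\|\Psi(X(\cdot),\cdot)-\Psi(X'(\cdot),\cdot)\|_{L^2(P_N)}\leq\|X-X'\|_{L^2(Q)}^\beta.
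\]
Thus $A$ has diameter at most $C$, and Theorem~\ref{thm:entropy}~(b) yields $\ln\cN(A,L^2(P_N),\varepsilon)\leq C\varepsilon^{-1/\theta}$. By Lemma~\ref{lem:gauss}~(c) with $\delta=N^{-\theta}$,
\[
w_N(A)\leq CN^{1/2-\theta}+C\int_{N^{-\theta}}^C\varepsilon^{-1/(2\theta)}\dd\varepsilon\leq C\sqrt N\rho_N.
\]

(b) For $\tau\in[0,1]$ and $j=0,\ldots,m$, define
\[
A_\tau\coloneqq\{q^z(t)\colon z\in\cZ_R,\ t\in[\tau,1]\},\qquad
B_{j,\tau}\coloneqq\{DV_j(y^z(t))^Tq^z(t)\colon z\in\cZ_R,\ t\in[\tau,1]\}.
\]
Gronwall's inequality gives $|q^z(t)|\leq C\Lambda$. The widths of these sets are therefore finite, and they are monotone in $\tau$. For $|q'|\leq C\Lambda$, we have
\begin{align}
\label{eq:product}
|DV_j(y)^Tq-DV_j(y')^Tq'|\leq C|q-q'|+C|\Lambda DV_j(y)-\Lambda DV_j(y')|.
\end{align}
Since $s\geq1+\beta$, part (a) applies to $\Psi=c\Lambda DV_j$. Hence Lemma~\ref{lem:gauss}~(a) gives $w_N(B_{j,\tau})\leq Cw_N(A_\tau)+C\kappa_N$. By Lemma~\ref{lem:gauss}~(d) and $\Lambda_N\leq C\kappa_N$, a bound of the same form holds for $B_{j,\tau}\cup(-B_{j,\tau})$. Part (a) with $\Psi=\nabla_xF$ gives $w_N(A_1)\leq C\kappa_N$.

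We apply the Gaussian linear functional $G$ on $L^2(P_N;\R^n)$ to \eqref{eq:q} and use $|\dot z_j|\leq R$. This gives
\[
\sup_{A_\tau}G\leq\sup_{A_1}G+R\sum_{j=0}^m\int_\tau^1\sup_{B_{j,t}}|G|\dd t.
\]
Taking expectations, we find that $w_N(A_\tau)\leq C\kappa_N+C\int_\tau^1w_N(A_t)\dd t$. Gronwall's inequality yields $w_N(A_0)\leq C\kappa_N$.

Finally, \eqref{eq:product} also holds with $V_j$ in place of $DV_j$, and part (a) applies to $c\Lambda V_j$. Therefore Lemma~\ref{lem:gauss}~(a) gives $w_N(\mathcal G_j)\leq Cw_N(A_0)+C\kappa_N\leq C\kappa_N$.
\end{proof}

\section{Convergence rates of optimal values}
\label{sec:values}

Our first main result treats H\"older continuous costs. It does not require the infima in \eqref{eq:true} and \eqref{eq:saa} to be attained. Under its hypotheses, $\widehat v_N^*$ is measurable, because $\widehat g_N$ is continuous and the graph of $\psi$ is separable. The suprema in Theorems~\ref{thm:value} and \ref{thm:critical} and their proofs are measurable as well. Indeed, the functions involved depend continuously on $u\in L^2$, $\dot z\in L^1$, and $t$, so that the suprema can be taken over countable sets.

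\begin{theorem}
\label{thm:value}
If Assumptions~\ref{as:psi}, \ref{as:dyn}, and \ref{as:value} hold and $u_0\in\dom(\psi)$, then for all $N\in\mathbb N$,
\[
\E[|\widehat v_N^*-v^*|]\leq\E\Big[\sup_{u\in\dom(\psi)}|\widehat g_N(u)-g(u)|\Big]\leq\Big(\frac{\mathrm{Var}(T(u_0,\xi))}{N}\Big)^{1/2}+C\bar\Lambda\rho_N.
\]
\end{theorem}

\begin{proof}
We have $|T(u,\xi)-F(x_0(\xi),\xi)|\leq C\Lambda(\xi)$ on $\dom(\psi)$. Hence both optimal values are finite, and the first inequality follows.

The class $\mathcal H\coloneqq\{F(X(\cdot),\cdot)-T(u_0,\cdot)\colon X\in\mathcal X\}$ is bounded pointwise by $C\Lambda$. It contains $T(u,\cdot)-T(u_0,\cdot)$ for each $u\in\dom(\psi)$. Gaussian widths are translation invariant, so Theorem~\ref{thm:width}~(a) and Lemma~\ref{lem:gauss}~(d) give $w_N(\mathcal H\cup(-\mathcal H))\leq C\Lambda_N\sqrt N\rho_N$. Lemma~\ref{lem:empirical}~(a) and $\E[\Lambda_N]\leq\bar\Lambda$ now imply
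\[
\E\Big[\sup_{u\in\dom(\psi)}|(\widehat g_N-g)(u)-(\widehat g_N-g)(u_0)|\Big]\leq C\bar\Lambda\rho_N.
\]
It remains to bound $\E[|(\widehat g_N-g)(u_0)|]$ by the standard deviation of $\widehat g_N(u_0)$.
\end{proof}

The next result allows discontinuous costs, such as the first one in Example~\ref{ex:density}.

\begin{theorem}
\label{thm:jump}
Let Assumptions~\ref{as:psi} and \ref{as:dyn} hold. If $F$ is $\beta$-H\"older in mean square and $2s\beta>1$, then $\E^*[|\widehat v_N^*-v^*|]\leq C/\sqrt N$ for all $N\in\mathbb N$.
\end{theorem}

\begin{proof}
Let $\delta>0$. By Theorem~\ref{thm:entropy}~(a), there are at most $\exp(C\delta^{-1/s})$ controls $v\in\dom(\psi)$ such that each $u\in\dom(\psi)$ satisfies $d_\infty(x^u(1,\cdot),x^v(1,\cdot))\leq\delta$ for one of them. By \eqref{eq:meanholder}, the brackets with endpoints $T(v,\cdot)\pm\omega_{v,\delta}$ cover $\{T(u,\cdot)\colon u\in\dom(\psi)\}$ and have size at most $2L\delta^\beta$. The bracketing entropy of this class is thus at most $C\varepsilon^{-1/(s\beta)}$. Since $1/(s\beta)<2$, Lemma~\ref{lem:empirical}~(b) gives the assertion.
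\end{proof}

\section{Convergence rates for criticality measures}
\label{sec:critical}

Our second main result bounds the gradient error uniformly in the control and in time. It therefore applies to inexact critical points as well.

\begin{theorem}
\label{thm:critical}
If Assumptions~\ref{as:psi}, \ref{as:dyn}, and \ref{as:grad} hold, then for all $N\in\mathbb N$,
\[
\E\Big[\sup_{u\in\dom(\psi)}\|\nabla\widehat g_N(u)-\nabla g(u)\|_{L^\infty}\Big]\leq C\bar\Lambda\rho_N.
\]
Moreover, every measurable random control $u_N^*$ with values in $\dom(\psi)$ satisfies
\[
\E[\chi(u_N^*)]\leq\E[\widehat\chi_N(u_N^*)]+C\bar\Lambda\rho_N.
\]
\end{theorem}

\begin{proof}
The supremum is at most
\[
\sum_{j=1}^m\ \sup_{\phi\in\mathcal G_j}\Big|\frac1N\sum_{i=1}^N\phi(\xi^i)-\E[\phi(\xi)]\Big|.
\]
Each $\mathcal G_j$ is bounded pointwise by $C\Lambda$. Hence Theorem~\ref{thm:width}~(b), Lemma~\ref{lem:gauss}~(d), and Lemma~\ref{lem:empirical}~(a) give the first estimate. Proximity operators are nonexpansive, so $\chi(u)\leq\widehat\chi_N(u)+\|\nabla\widehat g_N(u)-\nabla g(u)\|_{L^2}$, as in \cite{MM}. This gives the second estimate.
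\end{proof}

For $s=1+\beta$, the condition $\theta>1/2$ reads $2\beta^2+3\beta>1$, that is, $\beta>(\sqrt{17}-3)/4$.

We turn to nonsmooth costs. Let $\partial_xF$ be Clarke's subdifferential. Let $M^u(t,\xi)\in\R^{m\times n}$ be the matrix that maps the terminal value $p(1)$ of a solution to \eqref{eq:adjoint} to $f_1(x^u(t,\xi),\xi)^Tp(t)$. We call $u\in\dom(\psi)$ a \emph{generalized SAA critical point} if there are $\zeta_i\in\partial_xF(x^u(1,\xi^i),\xi^i)$ with
\begin{align}
\label{eq:clarke}
-\frac1N\sum_{i=1}^NM^u(\cdot,\xi^i)\zeta_i\in\partial\psi(u).
\end{align}

\begin{theorem}
\label{thm:clarke}
Let Assumptions~\ref{as:psi} and \ref{as:dyn} hold with $s\geq2$, and let $\psi_\alpha$ be convex and lower semicontinuous for some $\alpha\geq0$. Suppose that $F(x_0(\xi),\xi)$ is integrable, each $F(\cdot,\xi)$ is $L$-Lipschitz continuous, and $\partial_xF$ is $\beta$-H\"older in mean square with $2s\beta>1$. Then $g$ is Gateaux differentiable at each point of $\dom(\psi)$, and generalized SAA critical points $u_N^*$ satisfy $\E^*[\chi(u_N^*)]\leq C/\sqrt N$ for all $N\in\mathbb N$.
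\end{theorem}

\begin{proof}
Fix $u\in\dom(\psi)$. Letting $\delta\to0$ in \eqref{eq:meanholder} shows that $\partial_xF(x^u(1,\xi),\xi)$ is almost surely a singleton. In that event, $F(\cdot,\xi)$ is differentiable at $x^u(1,\xi)$ \cite[Prop.~2.2.4]{Clarke}. Thus every selection $\zeta(\xi)\in\partial_xF(x^u(1,\xi),\xi)$ is measurable for the completed law of $\xi$. The chain rule and dominated convergence show that $g$ is Gateaux differentiable at $u$, with $[\nabla g(u)](t)=\E[M^u(t,\xi)\zeta(\xi)]$. Let $\mathcal H$ consist of the components of $M^u(t,\cdot)\zeta(\cdot)$ for all $u\in\dom(\psi)$, all $t$, and all such selections. This class is bounded by $C$.

After the change of time, $M^u(t,\cdot)$ becomes $f_1(y^z(\tau))^T\Pi^z(\tau)$ for some $(z,\tau)\in\cZ_R\times[0,1]$. Here $\Pi^z$ solves \eqref{eq:q} with the identity matrix as terminal value. Since $s\geq2$, both $V_j$ and $DV_j$ are Lipschitz continuous. We apply the identity in step (i) of the proof of Lemma~\ref{lem:step} and Gronwall's inequality, first to $y^z$ and then to $\Pi^z$. This shows that $f_1(y^z(\tau))^T\Pi^z(\tau)$ is $C$-Lipschitz continuous for the metric $\|z-z'\|_{L^\infty}+|\tau-\tau'|$. In this metric, $\cZ_R\times[0,1]$ has entropy at most $C/\varepsilon$ \cite{KT}.

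Let $\varepsilon\in(0,1]$ and $\delta\coloneqq\varepsilon^{1/\beta}$. Using also Theorem~\ref{thm:entropy}~(a), we divide the pairs $(u,t)$ into at most $\exp(C/\varepsilon+C\varepsilon^{-1/(s\beta)})$ groups. Within a group, $M^u(t,\cdot)$ varies by at most $\varepsilon$ and $x^u(1,\cdot)$ by at most $\delta$, both in $d_\infty$. If $(u,t)$ and $(v,t')$ are in the same group, with selections $\zeta$ and $\zeta'$, then
\[
|M^u(t,\cdot)\zeta-M^v(t',\cdot)\zeta'|\leq L\varepsilon+C\omega_{v,\delta}.
\]
So each group is covered by $m$ brackets of size $C\varepsilon$. By Lemma~\ref{lem:empirical}~(b), the largest deviation of a sample mean over $\mathcal H$ has outer expectation at most $C/\sqrt N$.

Subdifferentials are convex, so we may average those $\zeta_i$ in \eqref{eq:clarke} that belong to equal sample points. Then $\zeta_i=\zeta(\xi^i)$ for a selection $\zeta$. Write $-d_N$ for the left-hand side of \eqref{eq:clarke} at $u_N^*$. We have shown that $\E^*[\|d_N-\nabla g(u_N^*)\|_{L^\infty}]\leq C/\sqrt N$. Since \eqref{eq:clarke} means that $u_N^*=\mathrm{prox}_{\psi_\alpha}(u_N^*-d_N-\alpha u_N^*)$, nonexpansiveness completes the proof.
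\end{proof}

\section{Lower bounds}
\label{sec:lower}

We show that Theorems~\ref{thm:value} and \ref{thm:critical} locate the threshold correctly. Let $s\geq1$ and $0<\beta\leq1/(2s+1)$, so that $\theta\leq1/2$. We put
\[
\underline\rho_N\coloneqq N^{-\theta}\quad\text{if }\theta<1/2,\qquad\underline\rho_N\coloneqq N^{-1/2}(\ln(2N))^{s/(2s+1)}\quad\text{if }\theta=1/2.
\]
In this section, $n=4$, $m=2$, and $\psi$ is the sum of $(\alpha/2)\|\cdot\|_{L^2}^2$ and the indicator function of $\{u\colon|u_1|,|u_2|\leq1\text{ a.e.}\}$. The constants $c$ and $C$ depend only on $s$ and $\beta$.

\begin{theorem}
\label{thm:lower}
There are a random element $\xi$ and dynamics satisfying Assumption~\ref{as:dyn} for which the following statements hold. The dynamics and the costs do not depend on $N$.
\begin{enumerate}[nosep]
\item There is a cost satisfying Assumption~\ref{as:value} with constant $\Lambda$ such that
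\[
\E[v^*-\widehat v_N^*]\geq c\underline\rho_N-\alpha\quad\text{for all }N\in\mathbb N\text{ and }\alpha\geq0.
\]
If $\beta<1/(3s+2)$, then moreover $\sqrt N\,\E[v^*-\widehat v_N^*]\to\infty$ for each fixed $\alpha>0$.
\item If $s\geq1+\beta$ and $\alpha=0$, then there are a cost satisfying Assumption~\ref{as:grad} with constant $\Lambda$ and measurable SAA critical points $u_N^*$ such that
\[
\E[\chi(u_N^*)]\geq c\underline\rho_N\quad\text{for all }N\in\mathbb N.
\]
\end{enumerate}
\end{theorem}

We first describe the problem data. Let $\mathcal D$ be the set of dyadic intervals contained in $[0,1/2]$, and let $\mathcal P\coloneqq\{1,2,4,\ldots\}$. The parameter $\xi$ consists of signs $(\sigma_I)_{I\in\mathcal D}$ and phases $(\phi_\lambda)_{\lambda\in\mathcal P}$ in $\R/2\pi\mathbb Z$, all independent and uniformly distributed. Thus $\Xi$ is a compact metrizable space. Fix a smooth function $\varphi$ on $\R^2$, supported in $[7/16,9/16]\times[7/32,9/32]$, with $\int_0^1\varphi(t,1/4)\dd t=1$. For $I=[a,a+h]\in\mathcal D$, let
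\[
\varphi_I(x_1,x_2)\coloneqq h^s\varphi((x_1-a)/h,x_2/h).
\]
The dynamics are
\begin{align}
\label{eq:example}
\dot x_1=1,\qquad\dot x_2=u_1,\qquad\dot x_3=\sum_{I\in\mathcal D}\sigma_I\varphi_I(x_1,x_2),\qquad\dot x_4=u_2,\qquad x(0)=0.
\end{align}
The costs are built from
\[
W(y,\xi)\coloneqq\sum_{\lambda\in\mathcal P}\lambda^{-\beta}\sin(\lambda y+\phi_\lambda).
\]
Since $\beta<1$, we have
\begin{align}
\label{eq:weierstrass}
\sum_{\lambda\in\mathcal P}\lambda^{-\beta}\min\{1,\lambda\delta\}\leq C\delta^\beta\quad\text{for all }\delta>0,
\end{align}
and hence $\|W(\cdot,\xi)\|_{\Lip^\beta}\leq C$.

\begin{lemma}
\label{lem:bumps}
The system \eqref{eq:example} satisfies Assumption~\ref{as:dyn}. Let $\mathcal A\subset\mathcal D$ be a finite family of intervals with disjoint interiors. Then there is a feasible control $u^{\mathcal A}$, vanishing on $(1/2,1)$ and with zero second component, such that $\|u^{\mathcal A}\|_{L^2}^2\leq\sum_{I\in\mathcal A}|I|$ and, for all $\xi$, its state satisfies
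\[
x_2(1/2)=0,\qquad x_3(1/2)=\sum_{I\in\mathcal A}\sigma_I|I|^{s+1}.
\]
For every control, $x_3$ is constant on $[1/2,1]$.
\end{lemma}

\begin{proof}
Write $s=k+\gamma$ with $\gamma\in(0,1]$. The $\varphi_I$ have disjoint supports, and their derivatives up to order $k$ are bounded by $C|I|^\gamma$. The series therefore converges in $C^k$. The $\gamma$-H\"older constant of $D^k\varphi_I$ is independent of $I$, and at most two terms contribute to a difference of two values of the differentiated series. This gives Assumption~\ref{as:dyn}. All $\varphi_I$ vanish for $x_1\geq1/2$, which gives the last statement.

Set $x_2(t)\coloneqq\min\{t-a,a+h-t,h/4\}$ on each $I=[a,a+h]\in\mathcal A$, and $x_2(t)\coloneqq0$ elsewhere. Let $u^{\mathcal A}\coloneqq(\dot x_2,0)$. No support meets the line $x_2=0$. Suppose that $t\in I\in\mathcal A$ and $(t,x_2(t))\in\mathrm{supp}\,\varphi_{I'}$, where $|I'|=h'$. Then $7h'/32\leq x_2(t)\leq h/4$, so $h'\leq h$. The endpoints of $I$ are thus multiples of $h'$, and their distance from $t$ is at least $7h'/16$. Consequently,
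\[
\min\{7h'/16,h/4\}\leq x_2(t)\leq9h'/32.
\]
This forces $h'=h$, and so $I'=I$ and $x_2(t)=h/4$. The increment of $x_3$ over $I$ is therefore $\sigma_Ih^{s+1}$.
\end{proof}

Next, we choose $\mathcal A$ as a function of the sample. The choice proceeds from coarse to fine scales, in such a way that the gains from different scales add up. We write
\[
\widehat W(\mathcal A)\coloneqq\frac1N\sum_{i=1}^NW\Big(\sum_{I\in\mathcal A}\sigma_I^i|I|^{s+1},\xi^i\Big).
\]

\begin{lemma}
\label{lem:select}
For $l=1,\ldots,J$, let $\mathcal B_l\subset\mathcal D$ consist of $K_l\in\{1,\ldots,N\}$ intervals of length $h_l$. Suppose that all $K_1+\cdots+K_J$ intervals have disjoint interiors, and that $\delta_l\coloneqq h_l^{s+1}\sqrt{K_l}$ satisfies $\delta_{l+1}\leq\delta_l/2$ for $l<J$. Then there is a family $\mathcal A\subset\bigcup_l\mathcal B_l$, depending measurably on the sample, with
\[
\E[\widehat W(\mathcal A)]\leq-c\sum_{l=1}^J\delta_l^\beta\sqrt{K_l/N}.
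\]
\end{lemma}

\begin{proof}
Since $K_lh_l\leq1/2$, we have $\delta_l\leq1$. Choose $\lambda_l\in\mathcal P$ with $1/2<\lambda_l\delta_l\leq1$. Then $\lambda_{l+1}\geq2\lambda_l$. For $l=1,\ldots,J$ in turn, and $i=1,\ldots,N$, we define
\begin{gather*}
\Theta_l^i\coloneqq\phi_{\lambda_l}^i+\lambda_l\sum_{l'<l}Y_{l'}^i\pmod{2\pi},\qquad e_l^i\coloneqq\mathrm{sign}(\cos\Theta_l^i),\qquad\tilde\sigma_I^i\coloneqq e_l^i\sigma_I^i\quad(I\in\mathcal B_l),\\
\mathcal A_l\coloneqq\Big\{I\in\mathcal B_l\colon\sum_{i=1}^N\tilde\sigma_I^i<0\Big\},\qquad Y_l^i\coloneqq h_l^{s+1}\sum_{I\in\mathcal A_l}\sigma_I^i,
\end{gather*}
where $\mathrm{sign}(0)\coloneqq1$. Let $\mathcal A\coloneqq\bigcup_l\mathcal A_l$. Each stage shifts unused uniform phases and flips unused uniform signs, in a way determined by the preceding variables. By induction, all $\Theta_l^i$ and $\tilde\sigma_I^i$ are independent and uniformly distributed.

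Fix $i$ and $l$, and abbreviate $K=K_l$ and $\varepsilon=\lambda_lh_l^{s+1}$, so that $1/2<\varepsilon\sqrt K\leq1$. We have $\lambda_lY_l^i=e_l^iZ_l^i$, where
\[
Z_l^i\coloneqq\varepsilon\sum_{I\in\mathcal B_l}\eta_I,\qquad\eta_I\coloneqq\mathbf 1_{\{I\in\mathcal A_l\}}\tilde\sigma_I^i.
\]
The $\eta_I$ take values in $\{-1,0,1\}$. They are independent, identically distributed, and independent of all the variables $\Theta$. Let $\Sigma$ be a sum of $N$ independent uniform signs. By exchangeability, $\E[\eta_I]=-\mu$ with $\mu\coloneqq\E[|\Sigma|]/(2N)$. From $\E[\Sigma^2]=N$, $\E[\Sigma^4]\leq3N^2$, and H\"older's inequality, we get $1/4\leq\mu\sqrt N\leq1/2$. In particular,
\begin{align}
\label{eq:second}
\E[(Z_l^i)^2]\leq\varepsilon^2(K+K^2\mu^2)\leq5/4.
\end{align}
The complex number $\E[\exp(\mathrm i\varepsilon\eta_I)]$ has real part at least $\cos\varepsilon$ and imaginary part $-\mu\sin\varepsilon$. We write it as $\varrho\exp(-\mathrm i\vartheta)$, with $\cos\varepsilon\leq\varrho\leq1$ and $0<\vartheta<\pi/2$. Then
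\[
\mu\varepsilon/2\leq\mu\sin\varepsilon\leq\vartheta\leq\mu\tan\varepsilon\leq2\mu\varepsilon.
\]
It follows that $\sqrt{K/N}/16\leq K\vartheta\leq1$. Also, $\varrho^K\geq1-K\varepsilon^2/2\geq1/2$. Therefore
\begin{align}
\label{eq:sine}
\E[\sin Z_l^i]=-\varrho^K\sin(K\vartheta)\leq-\sqrt{K_l/N}/64.
\end{align}

We now take expectations in the series $W(\sum_lY_l^i,\xi^i)$. If $\lambda\notin\{\lambda_1,\ldots,\lambda_J\}$, then $\phi_\lambda^i$ is independent of $\sum_lY_l^i$, and the corresponding term has mean zero. The term with $\lambda=\lambda_l$ equals
\[
\lambda_l^{-\beta}\sin(\Theta_l^i+e_l^iZ_l^i+U),\qquad\text{where }U\coloneqq\sum_{l'>l}(\lambda_l/\lambda_{l'})e_{l'}^iZ_{l'}^i.
\]
The summands of $U$ are independent and symmetric, and $U$ is independent of $(\Theta_l^i,Z_l^i)$. By \eqref{eq:second}, $\E[U^2]\leq5/12$. Thus $\E[\sin U]=0$ and $\E[\cos U]\geq1/2$. The addition formulas and \eqref{eq:sine} give
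\[
\E[\sin(\Theta_l^i+e_l^iZ_l^i+U)]=\E[|\cos\Theta_l^i|]\,\E[\sin Z_l^i]\,\E[\cos U]\leq-c\sqrt{K_l/N}.
\]
Since $\lambda_l^{-\beta}\geq\delta_l^\beta$, summing over $l$ and averaging over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We apply Lemma~\ref{lem:select} in two ways. If $\theta<1/2$, we take $J=1$ and let $K_1$ be the largest power of two not exceeding $N$. For $\tau\in\{1/2,1/4,\ldots\}$, we divide $[0,\tau]$ into $K_1$ equal intervals. Then $\delta_1=\tau^{s+1}K_1^{-s-1/2}$, and
\begin{align}
\label{eq:onescale}
\E[\widehat W(\mathcal A)]\leq-c\tau^{(s+1)\beta}N^{-\theta},\qquad\|u^{\mathcal A}\|_{L^2}^2\leq\tau.
\end{align}
If $\theta=1/2$, we take $J=1+\lfloor\log_2N\rfloor$ and let $\tau$ be the largest integer power of two not exceeding $1/(2J)$. We divide $[(l-1)\tau,l\tau]$ into $K_l=2^{l-1}$ equal intervals. Then $\delta_l=\tau^{s+1}K_l^{-s-1/2}$, and
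\[
\sum_{l=1}^J\delta_l^\beta\sqrt{K_l}=J\tau^{(s+1)/(2s+1)}\geq cJ^{s/(2s+1)}.
\]
With $\tau=1/2$ in the first case, both cases provide a family $\mathcal A$ with
\begin{align}
\label{eq:gain}
\E[\widehat W(\mathcal A)]\leq-c\underline\rho_N.
\end{align}

(a) Let $F(x,\xi)\coloneqq W(x_3,\xi)$. For a deterministic control, the state is independent of the phases. Hence $g=0$ and $v^*=0$. By Lemma~\ref{lem:bumps}, $\widehat v_N^*\leq\widehat W(\mathcal A)+(\alpha/2)\|u^{\mathcal A}\|_{L^2}^2$, and \eqref{eq:gain} gives the first statement.

Now let $\beta<1/(3s+2)$, and fix $\alpha>0$. With $a\coloneqq(s+1)\beta$, we have $\theta/(1-a)<1/2$. By \eqref{eq:onescale}, $\E[v^*-\widehat v_N^*]\geq c\tau^aN^{-\theta}-\alpha\tau$. For large $N$, we choose the largest admissible $\tau$ with $2\alpha\tau^{1-a}\leq cN^{-\theta}$. The lower bound is then at least $\alpha\tau$, which is of order $N^{-\theta/(1-a)}$.

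(b) Choose $\kappa>0$ with $\kappa\sup|W|\leq1/4$, and let
\[
F(x,\xi)\coloneqq\kappa\sum_{\lambda\in\mathcal P}\lambda^{-1-\beta}\sin(\lambda x_4)\sin(\lambda x_3+\phi_\lambda)-\sin(x_2)\sin(x_4).
\]
Termwise differentiation and \eqref{eq:weierstrass} show that $\|\nabla_xF(\cdot,\xi)\|_{\Lip^\beta}\leq C$. As in (a), the series has mean zero, so
\[
g(u)=-\sin\Big(\int_0^1u_1\Big)\sin\Big(\int_0^1u_2\Big).
\]
Take $\mathcal A$ from \eqref{eq:gain}. Let $u_N^*$ equal $u^{\mathcal A}$ on $(0,1/2)$ and the constant $(2\arcsin(\kappa\widehat W(\mathcal A)),0)$ on $(1/2,1)$. This control is feasible and measurable, and its states satisfy $x_4(1)=0$ and $\sin x_2(1)=\kappa\widehat W(\mathcal A)$. For the $i$th sample, the terminal value of the adjoint state is therefore
\[
\big(0,\ 0,\ 0,\ \kappa W(x_3(1,\xi^i),\xi^i)-\kappa\widehat W(\mathcal A)\big).
\]
For the system \eqref{eq:example}, the right-hand side of \eqref{eq:adjoint} vanishes when $p_3=0$. Hence these adjoint states are constant in time. By Lemma~\ref{lem:bumps}, their average over $i$ is zero. The gradient \eqref{eq:gradient} is $(p_2,p_4)$, so $\nabla\widehat g_N(u_N^*)=0$, and $u_N^*$ is an SAA critical point.

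On the other hand, $\nabla g(u_N^*)=(0,-\kappa\widehat W(\mathcal A))$, and $u_N^*-\nabla g(u_N^*)$ is feasible. Thus $\chi(u_N^*)=\kappa|\widehat W(\mathcal A)|$, and \eqref{eq:gain} completes the proof.
\end{proof}

\section{Discussion}

For control-affine problems with $L^1$-bounded controls and no strong convexity, the worst-case SAA rate is governed by the number $\theta=\beta(s+1/2)$. Smooth dynamics can thus make up for rough costs. For $\theta>1/2$, which includes the setting of \cite{MM}, the bounds for optimal values and critical points do not depend on $\alpha$. For $\theta\leq1/2$, Theorem~\ref{thm:lower}~(a) rules out a Monte Carlo bound for optimal values that is uniform in $\alpha>0$.

Three questions remain open. At $\theta=1/2$, our upper and lower bounds have different powers of the logarithm. For fixed $\alpha>0$, the thresholds may be smaller: for optimal values, we have only shown that the critical H\"older exponent lies between $1/(3s+2)$ and $1/(2s+1)$, and our lower bound for critical points requires $\alpha=0$. Finally, in contrast to \cite{MM}, where the factor $m^{3/4}$ is explicit, we have not tracked how the constants depend on the dimensions.

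\appendix
\section{Truncated signatures}
\label{app:signature}

For $\ell\in\mathbb N$, the signature $S(z)$ of a Lipschitz path $z$, truncated at level $\ell$, consists of the constant $1$ and the iterated integrals
\[
\int_{0<t_1<\cdots<t_i<1}\dd z(t_1)\otimes\cdots\otimes\mathrm dz(t_i),\qquad i=1,\ldots,\ell.
\]
It is an element of the truncated tensor algebra, a finite dimensional Euclidean space. The following lemma collects Chen's identity and standard consequences of Chow's theorem.

\begin{lemma}[{see \cite[Ch.~7]{FV}}]
\label{lem:signature}
The set $\mathbb G$ of all truncated signatures is a Lie group under the truncated tensor product, with $S(z*z')=S(z)S(z')$ and $S(\overleftarrow z)=S(z)^{-1}$. For $\rho>0$, $S(\cZ_\rho)$ is the closed Carnot--Carath\'eodory ball of radius $\rho$. It is a compact neighborhood of the identity in $\mathbb G$.
\end{lemma}

\section{Gaussian widths and uniform expectation bounds}

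The constants in this appendix are absolute.

\begin{lemma}
\label{lem:gauss}
Let $A$ be a nonempty bounded subset of a Euclidean space of dimension at most $D$.
\begin{enumerate}[nosep]
\item If $(a_\iota)$, $(b_\iota)$, and $(c_\iota)$ are families in separable Hilbert spaces, $\kappa,\kappa'\geq0$, and $\|a_\iota-a_{\iota'}\|\leq\kappa\|b_\iota-b_{\iota'}\|+\kappa'\|c_\iota-c_{\iota'}\|$ for all indices, then $w(\{a_\iota\})\leq\sqrt2\,(\kappa w(\{b_\iota\})+\kappa'w(\{c_\iota\}))$.
\item For all $\varepsilon>0$, $\varepsilon^2\ln\cN(A,\|\cdot\|,\varepsilon)\leq Cw(A)^2$.
\item For all $\delta>0$, $w(A)\leq C\delta\sqrt D+C\int_\delta^\infty\sqrt{\ln\cN(A,\|\cdot\|,\varepsilon)}\dd\varepsilon$.
\item We have $w(A\cup(-A))\leq2w(A)+\sup_{a\in A}\|a\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the Sudakov--Fernique inequality \cite[Thm.~7.2.11]{Vershynin}, applied with the family $\sqrt2(\kappa b_\iota,\kappa'c_\iota)$ in the product space. Part (b) is Sudakov's inequality \cite[Thm.~7.4.1]{Vershynin}. For (c), apply Dudley's inequality \cite[Thm.~8.1.3]{Vershynin} to a maximal subset of $A$ with mutual distances greater than $4\delta$. This subset has at most $\cN(A,\|\cdot\|,2\delta)$ points, and its width differs from $w(A)$ by at most $4\delta\sqrt D$. For (d), fix $a_0\in A$ and use
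\[
\sup_A|G|\leq|G(a_0)|+\sup_{a\in A}G(a-a_0)+\sup_{a\in A}G(a_0-a).\qedhere
\]
\end{proof}

For a class $\mathcal H$ of integrable real functions on $\Xi$, let
\[
\mathcal E_N(\mathcal H)\coloneqq\sup_{\phi\in\mathcal H}\Big|\frac1N\sum_{i=1}^N\phi(\xi^i)-\E[\phi(\xi)]\Big|.
\]
A bracket of size $\varepsilon$ is the set of functions lying between two measurable functions $\underline\phi\leq\overline\phi$ with $\E[(\overline\phi(\xi)-\underline\phi(\xi))^2]\leq\varepsilon^2$. Let $\cN_{[\,]}(\mathcal H,\varepsilon)$ be the least number of such brackets that cover $\mathcal H$. Its logarithm is the bracketing entropy.

\begin{lemma}
\label{lem:empirical}
The following bounds hold for all $N\in\mathbb N$.
\begin{enumerate}[nosep]
\item If $\mathcal H$ has an integrable envelope, and each of its members is the pointwise limit of a sequence from a fixed countable subclass, then $\E[\mathcal E_N(\mathcal H)]\leq\sqrt{2\pi/N}\,\E[w_N(\mathcal H\cup(-\mathcal H))]$.
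\item If $|\phi|\leq B$ for all $\phi\in\mathcal H$, then $\E^*[\mathcal E_N(\mathcal H)]\leq CN^{-1/2}\int_0^B\sqrt{1+\ln\cN_{[\,]}(\mathcal H,\varepsilon)}\dd\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the symmetrization inequality \cite[Lem.~2.3.1]{VW}, followed by Jensen's inequality to replace random signs by Gaussian variables. Part (b) is the bracketing maximal inequality \cite[Thm.~2.14.2]{VW}.
\end{proof}

\end{document}
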